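# Sample size limits for multiscale adaptive regression with smooth or convex effect regions

Claude

*Autonomous unpublished manuscript*

**Summary.** Adaptive smoothing of images from several subjects depends on deciding which voxels share their regression coefficients. The theory of the multiscale adaptive regression model requires the number $n$ of subjects to be much larger than the logarithm of the number $N$ of voxels, and its authors suggested that spatial smoothness could relax this. We study how far it can be relaxed when every voxel must be labelled correctly. The setting is a linear model with two known coefficient values and independent Gaussian errors of known variance, on a grid of dimension at least 3. Results concern the worst case over a class of effect regions. Let $\kappa$ be the signal-to-noise ratio per subject. In three dimensions, edges of any prescribed smoothness have the sharp threshold $n\kappa=(16/3)\log N$, and even one ball requires $n\kappa$ of order $\log N$. Our main result is for convex regions. For $n\kappa\ge25$, the minimax number of mislabelled voxels is $N^{1/2}\exp(-n\kappa/8)$, up to factors of order $(n\kappa)^{1/2}$ and $\log^2N$. The sharp threshold is $n\kappa=4\log N$. A penalized estimator attains it, whereas maximum likelihood and procedures with bounded neighbourhoods do not.

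*Keywords*: Convex lattice set; Exact recovery; Hamming loss; Minimax lower bound; Multiscale adaptive regression; Propagation–separation

## 1. Introduction

A neuroimaging study typically measures a very large number of voxels in a modest number of subjects. The effects of interest tend to occupy contiguous regions with sharp edges, so pooling neighbouring voxels is useful provided that it stops at those edges. The propagation–separation approach of Polzehl and Spokoiny (2000, 2006) learns from the data where to stop. Li *et al.* (2011) extended it to group studies through the multiscale adaptive regression model (MARM), and Zhu *et al.* (2014) treated piecewise smooth coefficients.

Li *et al.* (2011) showed that the similarity weight of two voxels converges to the indicator that their parameters agree. Their consistency and normality results build on this fact. It requires a tuning constant $C_n$ with $\log N\ll C_n\ll n$, and their discussion proposes that spatial smoothness could weaken the requirement. The number of voxels plays no role at one prespecified voxel with a bounded neighbourhood. We therefore ask how many subjects are needed for the weights and estimates to be right at all voxels at once.

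Existing theory does not settle this question for structured regions. Butucea *et al.* (2018) obtained sharp results for regions with no spatial structure. Korostelev and Tsybakov (1993) and Brunel (2013) gave rates for smooth and convex sets at a fixed noise level, but these do not describe how quickly errors disappear as subjects are added. Krishnamurthy (2016) bounded the probability of exact recovery for any finite class. His necessary and sufficient conditions differ by a constant factor. For convex regions his sufficient condition is no weaker than that for arbitrary regions, because the empty region has $N$ convex neighbours.

Our aim is to find the sharp limits. Table 1 lists the results in three dimensions, for the two-level Gaussian model of Section 2.1.

**Table 1.** Worst-case limits in three dimensions. The middle column ignores factors of $(n\kappa)^{1/2}$ and $\log N$.

| Effect region | Mislabelled voxels | $n\kappa$ needed for no errors |
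|---|---|---|
| Arbitrary (known) | $Ne^{-n\kappa/8}$ | $8\log N$ |
| Below a smooth edge | $N^{2/3}e^{-n\kappa/8}$ | $(16/3)\log N$ |
| Convex | $N^{1/2}e^{-n\kappa/8}$ | $4\log N$ |
| Ball | | of order $\log N$ |
| Half-space | | of order $\log\log N$ |

The convex case is the main contribution, and two shapes illustrate its difficulty. A large digital ball has about $N^{1/2}$ voxels that can be deleted without destroying convexity. A large cube has only eight, but it has about $N^{2/3}$ voxels that can be added one at a time. Flat faces of this kind defeat maximum likelihood. We prove a trade-off between additions and deletions that change the volume by a given amount. This bounds the spectral norm of the graph of one-voxel changes, and a leading eigenvector then supplies a suitable penalty.

Section 2 gives the model, the estimator and the results. Section 3 discusses their scope. All proofs are in Appendix A.

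## 2. Limits of adaptive regression

### 2.1. Model formulation

Fix $q\ge3$ and let $\mathcal D=\{1,\dots,L\}^q$, with $L\ge2$ and $N=L^q$. We use a special case of the linear model of Li *et al.* (2011):

$$Y_i(d)=\mathbf x_i^{\mathrm T}\boldsymbol\beta(d)+\varepsilon_i(d),\qquad \boldsymbol\beta(d)=\boldsymbol\beta_0+\boldsymbol\delta\,\mathbf 1(d\in A), \tag{1}$$

for $i=1,\dots,n$ and $d\in\mathcal D$. The covariates are fixed and the errors are independent $N(0,\sigma^2)$. The quantities $\boldsymbol\beta_0$, $\boldsymbol\delta$ and $\sigma$ are known. The effect region $A$ is an unknown member of a class $\mathcal A$. Put

$$\mu^2=n\kappa=\sigma^{-2}\sum_{i=1}^n(\mathbf x_i^{\mathrm T}\boldsymbol\delta)^2>0 .$$

The statistics $Z(d)=(\sigma^2\mu)^{-1}\sum_i(\mathbf x_i^{\mathrm T}\boldsymbol\delta)\{Y_i(d)-\mathbf x_i^{\mathrm T}\boldsymbol\beta_0\}$ are sufficient. They are independent and normal, with mean $\mu\mathbf 1(d\in A)$ and variance 1.

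Writing $\triangle$ for symmetric difference, define

$$R(\mathcal A)=\inf_{\hat A}\max_{A\in\mathcal A}E|\hat A\triangle A|,\qquad \mathcal E(\mathcal A)=\inf_{\hat A}\max_{A\in\mathcal A}\Pr(\hat A\ne A).$$

The infima are over all estimators, including randomized ones. Limits are taken as $L\to\infty$. We call $t_N$ the *threshold* of $\mathcal A$ if $\mathcal E(\mathcal A)\to0$ whenever $\liminf\mu^2/t_N>1$, and $\mathcal E(\mathcal A)\to1$ whenever $\limsup\mu^2/t_N<1$.

Throughout, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line. Further, $\bar\Phi=1-\Phi$ is the standard normal tail, $\|\cdot\|$ is the Euclidean or spectral norm, and

$$\gamma=(q-1)/(q+1).$$

### 2.2. Examples

#### 2.2.1. Example 1

Write $d=(x,z)$, where $z$ is the last co-ordinate. A function $f$ on $[0,1]^{q-1}$ defines the region $\{d\in\mathcal D:z\le Lf(x/L)\}$. Let $\mathcal G$ be the class of all such regions.

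Fix $\eta>0$ and any norm on the space of polynomials, such as a Hölder norm or the maximum modulus on a bounded complex neighbourhood of the unit cube. Let $\mathcal S\subset\mathcal G$ consist of the regions for which $f$ is a constant plus a polynomial of norm at most $\eta$. Hölder, Sobolev and analytic balls of edges, at unrestricted height, lie between such an $\mathcal S$ and $\mathcal G$.

#### 2.2.2. Example 2

Let $\mathcal C$ be the class of convex regions, meaning the sets $A\subset\mathcal D$ with $A=\operatorname{conv}(A)\cap\mathbb Z^q$. It includes the empty set. Let $\mathcal C_m$ consist of the unions of $m$ members of $\mathcal C$ with pairwise disjoint convex hulls. This class allows several foci, as well as non-convex regions that can be cut into $m$ convex pieces.

#### 2.2.3. Example 3

Let $\mathcal B$ consist of the intersections of $\mathcal D$ with closed balls contained in $[1,L]^q$. Let $\mathcal H$ consist of the intersections of $\mathcal D$ with half-spaces. Both are subclasses of $\mathcal C$ with finitely many parameters.

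### 2.3. Estimation procedure

For $0<\rho<1$, define the matrix

$$M_\rho(\mathcal A)=\big(\rho^{|A\triangle B|}\big)_{A,B\in\mathcal A}.$$

Suppose that $\mu\ge5$. The procedure has two steps.

(a) Set $\rho=2\exp(-\mu^2/8)$, so that $\rho<1/10$. Let $\phi$ be the positive leading eigenvector of $M_\rho(\mathcal A)$.

(b) Compute

$$\hat A=\arg\max_{B\in\mathcal A}\Big[\frac\mu2\sum_{d\in B}\Big\{Z(d)-\frac\mu2\Big\}+\log\phi(B)\Big]. \tag{2}$$

This is the posterior mode under a prior proportional to $\phi^2$. The prior favours regions with many close competitors, which are the regions that maximum likelihood tends to miss.

### 2.4. Theoretical properties

All the statements in this section refer to model (1) with $q\ge3$.

**Theorem 1.** If $\mathcal S\subset\mathcal A\subset\mathcal G$, then

(a) $L^{q-1}\bar\Phi(\mu/2)\le R(\mathcal A)\le CL^{q-1}\exp(-\mu^2/8)$ for $\mu\ge5$, and

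(b) the threshold of $\mathcal A$ is $8\{(q-1)/q\}\log N$.

Theorem 1 is elementary. It says that, in the worst case, an analytic edge needs as many subjects as a discontinuous one. It parallels the observation of Korostelev and Tsybakov (1993) that a regular grid limits the benefit of smoothness. Convexity gives a real gain, which the next theorem quantifies.

**Theorem 2.** For the classes of example 2, the following results hold.

(a) For $\mu\ge5$,

$$cN^\gamma\,\bar\Phi(\mu/2)\le R(\mathcal C)\le CN^\gamma(\log N)^2\exp(-\mu^2/8).$$

(b) The threshold of $\mathcal C$ is $8\gamma\log N$.

(c) For $\mu\ge5$ and $m\ge1$, $R(\mathcal C_m)\le C\{mN^\gamma(\log N)^2\exp(-\mu^2/8)+m^2\log N\}$.

Estimator (2) attains all three upper bounds.

The two sides of part (a) differ by a factor of order $\mu\log^2N$. The exponent $\gamma$ is familiar at a fixed noise level. By Andrews (1963), a member of $\mathcal C$ has at most $CN^\gamma$ vertices, and counting regions then gives a risk of order at most $N^\gamma\log(N)/\mu^2$. That bound falls below 1 only for polynomially many subjects. Part (a) combines the same power of $N$ with the optimal exponential decay in $n$. Its geometric basis is the following result.

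**Theorem 3.** Let $U$ be the matrix indexed by $\mathcal C$ with $U_{AB}=1$ if $A\subset B$ and $|B\setminus A|=1$, and $U_{AB}=0$ otherwise. Then

$$cN^\gamma\le\|U\|\le CN^\gamma\log N.$$

The matrix $U+U^{\mathrm T}$ describes the one-inclusion graph of $\mathcal C$ (Haussler *et al.*, 1994). David *et al.* (2020) studied the connectivity of a related graph. Andrews's theorem bounds the column sums of $U$. Theorem 3 shows that nearly the same bound holds for its norm, although its row sums can be as large as $N$.

We now return to the MARM. Its limiting weights, in theorem 3 of Li *et al.* (2011), are

$$\omega_*(d,d';h)=K_{\mathrm{loc}}(\|d-d'\|/h)\,\mathbf 1\{\boldsymbol\beta(d)=\boldsymbol\beta(d')\},$$

where $K_{\mathrm{loc}}$ is a fixed kernel.

**Corollary 1.** Let $\mathcal A$ be $\mathcal C$ or a class in theorem 1, and let $t_N$ be its threshold.

(a) Suppose that $\limsup n\kappa/t_N<1$. Take any estimator $\tilde{\boldsymbol\beta}$ and any data-dependent similarity weights $w(d,d')$. For each of the events

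$$\max_d\|\tilde{\boldsymbol\beta}(d)-\boldsymbol\beta(d)\|<\tfrac12\|\boldsymbol\delta\|,\qquad \max_{\|d-d'\|=1}\big|w(d,d')-\mathbf 1\{\boldsymbol\beta(d)=\boldsymbol\beta(d')\}\big|<\tfrac12,$$

the minimum probability over $A\in\mathcal A$ tends to 0.

(b) Suppose that $\liminf n\kappa/t_N>1$. Then there are data-dependent weights that equal $\omega_*(d,d';h)$ for all $d$, $d'$ and $h$ simultaneously, with probability tending to 1 uniformly over $\mathcal A$.

Thus, for fixed $\kappa$ and these classes, $n\gg\log N$ can be weakened to an explicit multiple of $\log N$ and no further.

The next theorem shows that the gain from convexity needs a new procedure. A non-randomized estimator has *reach* $h$ if its decision at $d$ uses only the data at voxels within distance $h$ of $d$ in each co-ordinate.

**Theorem 4.**

(a) Every estimator with integer reach $h\ge1$ satisfies

$$\max_{A\in\mathcal H}E|\hat A\triangle A|\ge\{L/(h+1)\}^{q-1}\,\bar\Phi(\mu/2).$$

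(b) Suppose that $\limsup\mu^2/\log N<8(q-1)/q$. If $\hat A$ has fixed reach, or is the maximum likelihood estimator over $\mathcal C$, then $\min_{A\in\mathcal H}\Pr(\hat A=A)\to0$.

Rounding the MARM estimate with radii $h_1,\dots,h_S$ gives an estimator of reach at most $h_1+\dots+h_S$, whatever the kernels and $C_n$. With bounded radii and a bounded number of iterations, its worst-case risk over $\mathcal C$ in three dimensions therefore exceeds the optimum by at least $N^{1/6}$, up to factors of $\mu$ and $\log N$.

Finally, even a parametric shape need not remove the logarithm.

**Theorem 5.**

(a) $\mathcal E(\mathcal B)\to1$ if $\limsup\mu^2/\log N<2(q-2)/q$, and $\mathcal E(\mathcal B)\to0$ if $\liminf\mu^2/\log N>8\gamma$.

(b) $\mathcal E(\mathcal H)\to1$ if $\limsup\mu^2/\log\log N<2(q-2)$, and $\mathcal E(\mathcal H)\to0$ if $\liminf\mu^2/\log\log N>8(q-2)$.

Part (b) is a short consequence of the combinatorial results of Shevchenko and Zolotykh (1998) and Chirkov and Zolotykh (2016).

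## 3. Discussion

In model (1), smoothness or convexity of the effect region changes the constant in front of $\log N$ but not the order. The best constant for convex regions is attained by a penalized global fit and cannot be attained with bounded neighbourhoods.

Parts of the analysis extend beyond this model. The lower bounds on $R$ and $\mathcal E$ persist if the two levels are unknown. They also persist if independent subject-specific fields are added, however smooth, because such fields can be simulated. The upper bounds use only inequality (3) in Appendix A. That inequality holds if $Z$ has mean at least $\mu$ on $A$ and at most 0 elsewhere, and $E\exp\{t^{\mathrm T}(Z-EZ)\}\le\exp(\|t\|^2/2)$ for all $t$. Hence the orders in the last column of Table 1 remain valid for correlated Gaussian errors whose spatial covariance has eigenvalues between two known positive constants. We do not claim the sharp constants in that case.

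Several questions remain open. Estimator (2) shows what is statistically possible, but we have no efficient algorithm for it. The constants in theorem 5 do not match. Our results are for volumes: theorem 3 is false for $q=2$, where the empty region alone gives $\|U\|\ge N^{1/2}$. Lastly, the lower bounds concern the worst case, and a particular region may be easier.

## Appendix A: Technical proofs

### A.1. Two general lemmas

**Lemma 1.** For $\mu\ge5$ and every $A\in\mathcal A$, estimator (2) satisfies

$$\Pr(\hat A\ne A)\le E|\hat A\triangle A|\le\log_2\|M_\rho(\mathcal A)\|.$$

*Proof.* Put $V=Z-\mu/2$. For any $B\in\mathcal A$,

$$E\exp\Big[\frac\mu2\Big\{\sum_{d\in B\setminus A}V(d)-\sum_{d\in A\setminus B}V(d)\Big\}\Big]\le\exp(-\mu^2|A\triangle B|/8)=(\rho/2)^{|A\triangle B|}. \tag{3}$$

If $\hat A=B$, the exponential on the left is at least $\phi(A)/\phi(B)$. Markov's inequality gives $\Pr(\hat A=B)\le(\rho/2)^{|A\triangle B|}\phi(B)/\phi(A)$. Therefore

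$$E\,2^{|\hat A\triangle A|}\le\sum_B\rho^{|A\triangle B|}\phi(B)/\phi(A)=\|M_\rho(\mathcal A)\|,$$

and Jensen's inequality completes the proof. ∎

This is a weighted form of the classical union bound. The unweighted form, used by Krishnamurthy (2016), involves the largest row sum in place of the spectral norm. The next lemma is standard.

**Lemma 2.** Let $A_0,W\subset\mathcal D$ with $|W|=k$.

(a) Suppose that $A_0\triangle I\in\mathcal A$ for every $I\subset W$. Then $R(\mathcal A)\ge k\bar\Phi(\mu/2)$. Also $\mathcal E(\mathcal A)\to1$ if $k\to\infty$ and $\limsup\mu^2/\log k<8$.

(b) Suppose that $A_0\triangle\{v\}\in\mathcal A$ for every $v\in W$. Then $\mathcal E(\mathcal A)\to1$ if $k\to\infty$ and $\limsup\mu^2/\log k<2$.

*Proof.* Use the uniform prior on the regions listed. In part (a) there are $k$ independent tests, each with Bayes error $\bar\Phi(\mu/2)$. The best probability of getting all of them right is $\Phi(\mu/2)^k$, and the stated condition gives $k\bar\Phi(\mu/2)\to\infty$.

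In part (b), replace $Z(v)$ by $\mu-Z(v)$ for $v\in A_0$. The Bayes rule then picks the largest of $k$ independent normal variables of unit variance. The correct one has mean $\mu$, and the maximum of the others is $\{1+o_p(1)\}(2\log k)^{1/2}$. ∎

### A.2. Proof of theorem 1

A member of $\mathcal G$ is specified by a height in $\{0,\dots,L\}$ for each of the $L^{q-1}$ columns. So $M_\rho(\mathcal G)$ is a Kronecker power of $(\rho^{|s-t|})_{0\le s,t\le L}$, whose row sums are at most $(1+\rho)/(1-\rho)$. Since $M_\rho(\mathcal A)$ is a principal submatrix, $\log\|M_\rho(\mathcal A)\|\le C\rho L^{q-1}$. Lemma 1 gives the upper bounds.

For the lower bounds, let $z_0=\lceil L/2\rceil$ and let $I$ be any set of columns. Choose a polynomial $p$ with $p(x/L)=1$ for $x\in I$ and $p(x/L)=-1$ for the other columns. For small $\epsilon>0$, the edge $f=z_0/L+\epsilon p$ defines a member of $\mathcal S$. This region consists of all voxels below height $z_0$, together with those at height $z_0$ in the columns $I$. Lemma 2(a) applies with $k=L^{q-1}$. ∎

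### A.3. Results from convex geometry

Let $2\le j\le q$ and $\gamma_j=(j-1)/(j+1)$. A *cap* of a convex body is its intersection with a closed half-space. We use five published results.

**(G1)** For every integer $r\ge1$, a convex body $Q\subset\mathbb R^j$ contains a polytope with at most $r$ vertices that omits volume at most $Cr^{-2/(j-1)}\operatorname{vol}(Q)$ (Macbeath, 1951; Gordon *et al.*, 1995).

**(G2)** For a convex body $K\subset\mathbb R^j$ and $w>0$, there are at most $C\{1+\operatorname{vol}(K)/w\}^{\gamma_j}$ convex subsets of $K$, each of volume at most $Cw$, such that every cap of volume at most $w$ lies in one of them. This is the economic cap covering theorem, combined with the bound $Cw^{1-\gamma_j}\operatorname{vol}(K)^{\gamma_j}$ on the volume of the union of these caps (Bárány and Larman, 1988; Bárány, 1989, 2008). That theorem assumes $w\le c\operatorname{vol}(K)$; otherwise the single set $K$ suffices.

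**(G3)** A convex body $K\subset\mathbb R^j$ that contains $j+1$ affinely independent lattice points contains at most $j!\operatorname{vol}(K)+j$ lattice points (Blichfeldt, 1921).

**(G4)** A closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume (Grünbaum, 1960).

**(G5)** For large $r$, the convex hull of $\{x\in\mathbb Z^q:\|x\|\le r\}$ has at least $cr^{q\gamma}$ vertices (Bárány and Larman, 1998).

For a full-dimensional polytope $P\subset\mathbb R^j$, define

$$g_P(x)=\operatorname{vol}\{\operatorname{conv}(P\cup\{x\})\}-\operatorname{vol}(P).$$

This is the total volume of the pyramids with apex $x$ over the facets visible from $x$. It is thus a sum of positive parts of affine functions, and so is convex. Its sublevel sets are the illumination bodies of Werner (1994).

**Lemma 3.** Put $\Gamma=3\cdot2^j$ and $c_j=\frac12(j\Gamma)^{-j}$. Let $K\supset P$ be a convex body on which $g_P\le u$, where $u\le c_j\operatorname{vol}(P)$. Then every cap of $K$ that misses the interior of $P$ has volume at most $u/(6c_j)$.

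*Proof.* By compactness there is such a cap of largest volume $w$, and we may assume that $w>0$. Choose a Euclidean co-ordinate $y$ whose minimum over $K$ is 0, attained at $x$, such that this cap is $K_t$. Here $K_s=K\cap\{y\le s\}$. Then $P\subset\{y\ge t\}$.

Let $t\le s\le\max_Ky$. The homothety with centre $x$ and ratio $t/s$ maps $P\cap K_s$ into $\operatorname{conv}(P\cup\{x\})\cap\{y\le t\}$. Hence $u\ge(t/s)^j\operatorname{vol}(P\cap K_s)$.

Let $\alpha$ be the largest $(j-1)$-volume of a section of $K_s$ on which $y$ is constant. Then $w\le t\alpha$. The cones over that section with apexes at heights 0 and $s$ give $\operatorname{vol}(K_s)\ge s\alpha/j$. Consequently

$$u\ge\Big\{\frac{w}{j\operatorname{vol}(K_s)}\Big\}^j\operatorname{vol}(P\cap K_s). \tag{4}$$

If $\operatorname{vol}(K)\le\Gamma w$, then taking $K_s=K$ gives $u\ge2c_j\operatorname{vol}(P)$, contrary to assumption. So we can choose $s$ with $\operatorname{vol}(K_s)=\Gamma w$.

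Place the origin at the centroid of $K_s$. We claim that $\frac12K_s\subset P$. For $z\in\frac12K_s$, the body $z+\frac12K_s$ lies in $K$ and has centroid $z$ and volume $3w$. If $z\notin P$, some closed half-space contains $z$ and misses $P$. By (G4), it cuts from $K$ a cap of volume at least $3w/e>w$, which is impossible.

Thus $\operatorname{vol}(P\cap K_s)\ge3w$, and inequality (4) gives $u\ge6c_jw$. ∎

### A.4. Proof of theorem 3

A *vertex* of a region means a vertex of its convex hull. Deleting any set of vertices from a member of $\mathcal C$ leaves a member of $\mathcal C$.

Let $v_*$ be the largest number of vertices of a member. By (G5), $v_*\ge cN^\gamma$. The $2^{v_*}$ regions obtained by deleting vertices from such a member index a submatrix of $U$ with $v_*2^{v_*-1}$ unit entries. Hence

$$\|U\|\ge v_*/2, \tag{5}$$

which proves the lower bound.

For the upper bound, call $(A,B)$ a *step* if $U_{AB}=1$, and write $B=A\cup\{v\}$. Then $v$ is a vertex of $B$. Consider a group of steps in which each $A$ occurs at most $a$ times and each $B$ at most $b$ times. By Schur's test, its matrix has norm at most $(ab)^{1/2}$. It therefore suffices to divide the steps into $O(\log N)$ groups with $ab\le CN^{2\gamma}$. Since $a\le N\le N^{2\gamma}$ for $q\ge3$, any group with $b\le C$ qualifies.

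*Degenerate steps.* If $B$ has larger affine dimension than $A$, then $v$ belongs to any fixed affine basis chosen from $B$. These steps have $b\le q+1$. The steps in which $A$ and $B$ both have dimension 1 have $b\le2$.

*Normalization.* In the remaining steps, $A$ and $B$ have a common affine hull of dimension $j\ge2$, and we treat each $j$ separately. Identify the lattice points of this hull with $\mathbb Z^j$ by an affine map, and measure volume accordingly. Some projection onto $j$ of the original co-ordinates is injective on the hull, and it sends lattice points to lattice points. So the part of $[1,L]^q$ in the hull has volume at most $L^j$.

Put $P=\operatorname{conv}(A)$ and $Q=\operatorname{conv}(B)$. The *gain* of the step is $g=\operatorname{vol}(Q\setminus P)=g_P(v)$. Volumes of lattice polytopes are multiples of $1/j!$, so $1/j!\le g\le L^j$.

Fix $B$. By Carathéodory's theorem, each point of $Q$ is in the convex hull of at most $j+1$ points of $B$. It therefore lies in $Q\setminus P$ for at most $j+1$ choices of $v$. We call this the *overlap bound*.

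*Large gains.* If $g>c_j\operatorname{vol}(P)$, then $g>c_j\operatorname{vol}(Q)/(1+c_j)$. By the overlap bound, these steps have $b\le C$.

Group the other steps by the power $u$ of 2 for which $u\le g<2u$. There are $O(\log N)$ groups, and $1/(2\,j!)\le u\le L^j$. We claim that each satisfies

$$b\le C(L^j/u)^{\gamma_j},\qquad a\le Cu(L^j/u)^{\gamma_j}. \tag{6}$$

*Deletions.* The bound on $b$ is essentially due to Reisner *et al.* (2001), and we include a short proof. Fix $B$ and let $r=\lceil(L^j/u)^{\gamma_j}\rceil$. The polytope given by (G1) lies in the convex hull of a set $F\subset B$ with $|F|\le(j+1)r$. If $v\notin F$, then $Q\setminus P$ is disjoint from that polytope. The overlap bound gives

$$b\le(j+1)r+CL^jr^{-2/(j-1)}/u\le C(L^j/u)^{\gamma_j}.$$

*Additions.* Fix $A$, let $W$ be the set of voxels added to it by steps in the group, and put $K=\operatorname{conv}(A\cup W)$. By convexity, $g_P\le\min\{2u,c_j\operatorname{vol}(P)\}$ on $K$. By lemma 3, every cap of $K$ that misses the interior of $P$ has volume at most $w=u/(3c_j)$. Apply (G2) with this $w$. It gives at most $C(L^j/u)^{\gamma_j}$ covering sets, each of volume at most $Cu$.

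Each $v\in W$ lies strictly beyond the hyperplane of some facet of $P$. The closed cap cut off by that hyperplane misses the interior of $P$, so it lies in a covering set. This set contains $v$ and the vertices of the facet, and hence contains $j+1$ affinely independent lattice points. By (G3), it contains at most $Cu$ lattice points. Summing over the covering sets that arise in this way proves the bound on $a$.

*Conclusion.* By (6), $ab\le CL^{2j\gamma_j}u^{1-2\gamma_j}$. If $j\ge3$, then $2\gamma_j\ge1$ and $j\gamma_j\le q\gamma$, so $ab\le CN^{2\gamma}$. If $j=2$, then $u\le L^2$ gives $ab\le CL^2\le CN^{2\gamma}$. ∎

### A.5. Proof of theorem 2

We first pass from changes of one voxel to changes of any size.

**Lemma 4.** For $0<\rho\le1/10$, $\log\|M_\rho(\mathcal C)\|\le C\rho\|U\|\log N$.

*Proof.* Let $T_{AB}=\rho^{|B\setminus A|}\mathbf 1(A\subset B)$. Since $\mathcal C$ is closed under intersection, $M_\rho(\mathcal C)\le T^{\mathrm T}T$ entrywise. It is enough to bound $\|T\|$. Put $J=\lceil\log(N+1)\rceil$.

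Given $A\subset B$ in $\mathcal C$, set $B_0=B$. Let $W_i$ be the set of vertices of $B_{i-1}$ outside $A$, and put $B_i=B_{i-1}\setminus W_i$. The $W_i$ are disjoint subsets of $B\setminus A$, so some $i\le J$ has $|W_i|\le|B\setminus A|/J$. Put $A'=B_{i-1}$, $s=|A'\setminus A|$ and $t=|B\setminus A'|$.

All vertices of $A'$ lie in $A\cup W_i$, so $A'=\operatorname{conv}(A\cup W_i)\cap\mathbb Z^q$. Moreover, the points of each earlier $W_l$ can be deleted in any order. Since a multinomial coefficient with at most $J$ parts is at most $J^t$,

$$(U^t)_{A'B}\ge\prod_{l<i}|W_l|!\ge t!/J^t.$$

Let $D_{s,t}$ be the 0–1 matrix marking the pairs $A\subset A'$ in $\mathcal C$ for which $|A'\setminus A|=s$ and $\operatorname{conv}(A')$ is generated by $A$ and at most $(s+t)/J$ further voxels. We have shown that, entrywise,

$$T\le\sum_{s,t\ge0}\rho^{s+t}D_{s,t}\,(JU)^t/t!. \tag{7}$$

The row sums of $D_{s,t}$ are at most $(N+1)^{(s+t)/J}\le e^{s+t}$.

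To bound its column sums, fix $A'$ and identify $A$ by a sequence of questions. Start with the region $A'$. Take the lexicographically first vertex of the current region that has not yet been examined, ask whether it is in $A$, and delete it if it is not. Stop when no unexamined vertex remains. The current region then equals $A$.

Exactly $s$ answers are negative. Each positive answer identifies a different vertex of $A$, so at most $v_*$ are positive. After padding with positive answers to length $s+v_*$, the string of answers still determines $A$. The column sums are therefore at most $\binom{s+v_*}{s}$.

Schur's test now gives $\|D_{s,t}\|\le e^{s+t}\binom{s+v_*}{s}$. Substituting in (7),

$$\|T\|\le(1-e\rho)^{-v_*-1}\exp(e\rho J\|U\|).$$

By (5), $v_*+1\le4\|U\|$, and the lemma follows. ∎

Lemma 1, lemma 4 and theorem 3 give the upper bounds in parts (a) and (b). The lower bounds follow from lemma 2(a), applied to the vertices of a region with $v_*\ge cN^\gamma$ vertices.

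For part (c), note that $(\rho^{|A\triangle B|})_{A,B\subset\mathcal D}$ is a Kronecker power of a positive definite $2\times2$ matrix. It is thus the Gram matrix of some vectors $\psi_A$, and

$$\|M_\rho(\mathcal A)\|=\Big\|\sum_{A\in\mathcal A}\psi_A\psi_A^{\mathrm T}\Big\|.$$

This quantity is increasing in $\mathcal A$ and subadditive over unions of classes.

Given a member of $\mathcal C_m$, separate each pair of its pieces by a hyperplane. Intersecting the appropriate half-spaces gives disjoint sets $\mathcal D_1,\dots,\mathcal D_m\subset\mathcal D$ that contain the respective pieces. Half-spaces cut out at most $(N+1)^{q+1}$ subsets of $\mathcal D$, so there are at most $(N+1)^{(q+1)m^2}$ such systems.

For a fixed system, consider all unions of convex regions $A_l\subset\mathcal D_l$. Their matrix is a Kronecker product of $m$ principal submatrices of $M_\rho(\mathcal C)$. Hence

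$$\|M_\rho(\mathcal C_m)\|\le(N+1)^{(q+1)m^2}\|M_\rho(\mathcal C)\|^m,$$

and lemma 1 applies. ∎

### A.6. Proof of corollary 1

On the first event in part (a), rounding $\tilde{\boldsymbol\beta}(d)$ to the nearer of the two levels recovers $A$. On the second, the weights determine $A$ up to complementation, because the grid is connected. A coin toss then recovers $A$ with probability $\frac12$. Each minimum probability is therefore at most $2\{1-\mathcal E(\mathcal A)\}$, which tends to 0.

For part (b), replace the indicator in $\omega_*$ by the indicator that $d$ and $d'$ are both inside or both outside the estimate (2). ∎

### A.7. Proof of theorem 4

Put $H=h+1$ and $\ell(d)=\sum_{l=1}^qH^{l-1}d_l$. Reducing repeatedly modulo $H$ shows that $\ell(d)\ne\ell(d')$ for distinct voxels within distance $h$ in each co-ordinate.

Let $A_t=\{d\in\mathcal D:\ell(d)\le t\}$, with $t$ uniform on $\{0,\dots,2LH^{q-1}-1\}$. Within the reach of $d$, the regions $A_{\ell(d)}$ and $A_{\ell(d)-1}$ differ only at $d$. The two corresponding probabilities of mislabelling $d$ therefore sum to at least $2\bar\Phi(\mu/2)$. Summing over $d$, the average risk is at least $N\bar\Phi(\mu/2)/(LH^{q-1})$. This proves part (a).

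For fixed reach, let $X$ be the number of errors at the worst $A_t$. Under the condition of part (b), $EX\to\infty$. Errors at voxels more than $2h$ apart in some co-ordinate are independent, so $\operatorname{var}(X)\le(4h+1)^qEX$. Chebyshev's inequality gives $\Pr(X=0)\to0$.

For maximum likelihood, take $A=\{d:d_q\le\lfloor L/2\rfloor\}$. Then $A\cup\{v\}\in\mathcal C$ for each of the $L^{q-1}$ voxels $v$ in the next layer. So $\hat A=A$ requires $Z(v)\le\mu/2$ for all of them. This has probability $\Phi(\mu/2)^{L^{q-1}}$, which tends to 0. ∎

### A.8. Proof of theorem 5

Move the origin to a central voxel. For large $L$, at least $cL^q$ voxels satisfy $0<\|d\|\le L/4$, and their squared norms take at most $L^2$ values. Some sphere of radius $r\le L/4$ therefore contains $k\ge cL^{q-2}$ voxels.

Let $A_0=\{d:\|d\|<r\}$. For a voxel $v$ on the sphere and small $\epsilon>0$, the closed ball with centre $\epsilon v$ and radius $(1-\epsilon)r$ meets the grid in exactly $A_0\cup\{v\}$. Lemma 2(b) gives the lower bound in part (a). The upper bound follows from theorem 2, since $\mathcal B\subset\mathcal C$.

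For part (b), let $k=\max_{A\in\mathcal H}|\{v:A\triangle\{v\}\in\mathcal H\}|$. By Chirkov and Zolotykh (2016, corollary 2), $k$ is of exact order $(\log L)^{q-2}$. Lemma 2(b) gives the lower bound.

Members of $\mathcal H$ correspond to the open cells of an arrangement of $N$ distinct hyperplanes in the space of affine functions. A generic segment between two cells crosses only the hyperplanes that separate them, one at a time. Each member thus has at most $k^s$ others at distance $s$, and $\|M_\rho(\mathcal H)\|\le\sum_{s\ge0}(\rho k)^s$. Under the stated condition $\rho k\to0$, and lemma 1 applies. ∎

## References

Andrews, G. E. (1963) A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Am. Math. Soc.*, **106**, 270–279.

Bárány, I. (1989) Intrinsic volumes and *f*-vectors of random polytopes. *Math. Ann.*, **285**, 671–699.

Bárány, I. (2008) Random points and lattice points in convex bodies. *Bull. Am. Math. Soc.*, **45**, 339–365.

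Bárány, I. and Larman, D. G. (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35**, 274–291.

Bárány, I. and Larman, D. G. (1998) The convex hull of the integer points in a large ball. *Math. Ann.*, **312**, 167–181.

Blichfeldt, H. F. (1921) Notes on geometry of numbers. *Bull. Am. Math. Soc.*, **27**, 150–153.

Brunel, V.-E. (2013) Adaptive estimation of convex polytopes and convex sets from noisy data. *Electron. J. Statist.*, **7**, 1301–1327.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018) Variable selection with Hamming loss. *Ann. Statist.*, **46**, 1837–1875.

Chirkov, A. Yu. and Zolotykh, N. Yu. (2016) On the number of irreducible points in polyhedra. *Graphs Combin.*, **32**, 1789–1803. (Numbering as in arXiv:1306.4289.)

David, J., Pournin, L. and Rakotonarivo, R. (2020) Elementary moves on lattice polytopes. *J. Combin. Theor.* A, **172**, 105200.

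Gordon, Y., Meyer, M. and Reisner, S. (1995) Constructing a polytope to approximate a convex body. *Geom. Ded.*, **57**, 217–222.

Grünbaum, B. (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacif. J. Math.*, **10**, 1257–1261.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994) Predicting {0,1}-functions on randomly drawn points. *Inform. Computn*, **115**, 248–292.

Korostelev, A. P. and Tsybakov, A. B. (1993) *Minimax Theory of Image Reconstruction*. New York: Springer.

Krishnamurthy, A. (2016) Minimax structured normal means inference. In *Proc. IEEE Int. Symp. Information Theory*. (arXiv:1506.07902.)

Li, Y., Zhu, H., Shen, D., Lin, W., Gilmore, J. H. and Ibrahim, J. G. (2011) Multiscale adaptive regression models for neuroimaging data. *J. R. Statist. Soc.* B, **73**, 559–578.

Macbeath, A. M. (1951) An extremal property of the hypersphere. *Proc. Camb. Phil. Soc.*, **47**, 245–247.

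Polzehl, J. and Spokoiny, V. G. (2000) Adaptive weights smoothing with applications to image restoration. *J. R. Statist. Soc.* B, **62**, 335–354.

Polzehl, J. and Spokoiny, V. G. (2006) Propagation-separation approach for local likelihood estimation. *Probab. Theor. Reltd Flds*, **135**, 335–362.

Reisner, S., Schütt, C. and Werner, E. (2001) Dropping a vertex or a facet from a convex polytope. *Forum Math.*, **13**, 359–378.

Shevchenko, V. N. and Zolotykh, N. Yu. (1998) Lower bounds for the complexity of learning half-spaces with membership queries. *Lect. Notes Artif. Intell.*, **1501**, 61–71.

Werner, E. (1994) Illumination bodies and affine surface area. *Stud. Math.*, **110**, 257–269.

Zhu, H., Fan, J. and Kong, L. (2014) Spatially varying coefficient model for neuroimaging data with jump discontinuities. *J. Am. Statist. Ass.*, **109**, 1084–1098.
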